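# A CENTRAL LIMIT THEOREM FOR FUNCTIONAL REGRESSION THAT IS UNIFORM IN THE REGULARIZATION

Claude

*Autonomous unpublished manuscript*

Consider the functional linear model in which the regressor has a finite fourth moment and a one-to-one covariance operator $\Sigma$, and the error is independent of the regressor and has finite variance. The Tikhonov estimator, centered at its population version and normalized by $\sqrt n(\Sigma+\delta I)$, is shown to satisfy a central limit theorem uniformly over all regularization parameters $\delta\ge c/n$. The theorem is also uniform over a class of twice differentiable spectral filters. Under these assumptions the order $1/n$ cannot be lowered. For Gaussian regressors and nondegenerate errors, necessary and sufficient conditions on the range of $\delta$ are obtained for every such $\Sigma$, both for the Tikhonov path and for the whole class of filters.

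*Keywords and phrases:* Functional regression, Regularization path, Spectral filters, Uniform central limit theorem, Data-driven regularization.

## 1. Introduction

The slope $f$ of a functional linear model is usually estimated by applying an operator $g(\widehat\Sigma)$ to the sample cross-covariance. Here $\widehat\Sigma$ is the sample version of the covariance operator $\Sigma$, and the filter $g$ is a regularization of $1/x$. The choice $g(x)=1/(x+\delta)$ gives the Tikhonov estimator $\widehat f_\delta$ of Hall & Horowitz (2007). Ruymgaart, Wang, Wei & Yu (2011, Theorem 4.1) proved that, for fixed $\delta>0$, $\sqrt n(\widehat f_\delta-f_\delta)$ has a Gaussian limit, where $f_\delta=(\Sigma+\delta)^{-1}\Sigma f$. Their Taylor expansion requires $\|\widehat\Sigma-\Sigma\|\le\delta/4$, so it cannot reach below the order $n^{-1/2}$. We start instead from the identity

$$(1.1)\quad \langle p,\{g(\widehat\Sigma)-g(\Sigma)\}u\rangle=\langle p,(\widehat\Sigma-\Sigma)\,g[\lambda,\widehat\Sigma]\,u\rangle,\qquad \text{if }\Sigma p=\lambda p,$$

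where $g[x,y]$ is the divided difference of $g$. It holds whatever the size of the perturbation, and it will be applied in two ways.

The first application (Section 4) uses only the assumptions of Ruymgaart *et al.* (2011), namely $\mathbb E\|X\|^4<\infty$, $\Sigma$ one-to-one, and an independent error of finite variance. We prove that $\sqrt n(\Sigma+\delta)(\widehat f_\delta-f_\delta)$ is asymptotically Gaussian as a process on the whole half-line $\delta\ge c/n$. The same holds jointly for all filters with $|g^{(j)}(x)|\le L(x+\delta)^{-j-1}$, $j=0,1,2$. Within this range, both the parameter and the filter may therefore be selected from the data. Those authors also ask whether a scalar normalization can give a nondegenerate limit when $\delta\to0$ and $f\ne0$. For nonrandom $\delta$ and nondegenerate errors we show that it cannot.

The second application (Section 5) determines the exact range $\delta\ge\rho_n$, $\rho_n\to0$, on which the uniform theorem holds when the regressor is Gaussian and the error is nondegenerate. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\Sigma$, and put

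$$(1.2)\quad r=\rho_n+\frac1n\sum_{k>n}\lambda_k,\qquad d_0=\sum_{k:\,\lambda_k\le r}\frac{\lambda_k^2}{r^2},\qquad d_j=\#\{k:2^{j-1}r<\lambda_k\le2^jr\},\quad j\ge1.$$

The theorem holds on the Tikhonov path if and only if $\sum_jd_j=o(n)$. It holds on the whole class of filters if and only if $\sum_j\sqrt{d_j}=o(\sqrt n)$. No decay or spacing of the eigenvalues is assumed. It follows that the order $1/n$ in the first application is optimal.

Some comments on related work are in order. The operator delta-method behind the result for fixed $\delta$ is due to Cupidon *et al.* (2007) and Gilliam *et al.* (2009). Hable (2012) allows a random parameter with a positive limit. Limit theorems or Gaussian approximations along one vanishing sequence of parameters are given by Cardot *et al.* (2007), Kutta *et al.* (2021), Dette & Tang (2022), and Singh & Vijaykumar (2023). Cardot *et al.* (2007) also show that their spectrally truncated estimators have no nondegenerate limit in norm, and Proposition 4.1 below is the Tikhonov counterpart of that result. Hirshberg *et al.* (2019) showed, for smooth bounded kernels, that a ridge penalty of order $1/n$ gives an efficient estimator of a single linear functional. Han & Xu (2023) describe ridge estimators uniformly in the penalty when the dimension is proportional to $n$, with bounds on $\Sigma$ and on the normalized trace of $\Sigma^{-1}$. Cheng & Montanari (2024) approximate the bias and variance in Hilbert space. To our knowledge, weak convergence uniformly over a range of parameters that extends down to $1/n$, and the two characterizations of this range, are new.

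Two of our tools are borrowed. Identity (1.1) is an elementary case of the calculus of double operator integrals (Birman & Solomyak (2003)). The splitting of the spectrum in Section 5.2, with the tail acting as additional regularization, comes from Bartlett *et al.* (2020) and Tsigler & Bartlett (2023), where conditions of the type $\sum_jd_j=o(n)$ govern the prediction variance.

## 2. Preliminaries and the model

### 2.1. Preliminaries

Let $\mathbb H$ be a real, separable, infinite dimensional Hilbert space, and let $\mathcal L_{HS}$ be the space of Hilbert-Schmidt operators on $\mathbb H$. We write $(a\otimes b)h=\langle b,h\rangle a$, abbreviate $\Sigma+\delta I$ to $\Sigma+\delta$, and use $\|\cdot\|$ also for the operator norm. For a differentiable function $g$ put $g[x,y]=\{g(x)-g(y)\}/(x-y)$ and $g[x,x]=g'(x)$.

Limits are taken as $n\to\infty$ unless stated otherwise. Outer probabilities and expectations are understood where measurability is in doubt. The conditional expectation given the regressors is written $\mathbb E_X$. We often use the fact that nonnegative variables $R_n$ tend to $0$ in probability as soon as $\mathbb E_XR_n$ does.

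### 2.2. Functional regression estimation

We observe independent copies $(X_i,\eta_i)$, $i=1,\dots,n$, of $(X,\eta)$, where

$$(2.1)\quad \eta=\alpha+\langle X,f\rangle+\varepsilon,\qquad \alpha\in\mathbb R,\quad f\in\mathbb H.$$

The following assumption is in force throughout.

**Assumption 2.1.** We have $\mathbb E\|X\|^4<\infty$, and the covariance operator $\Sigma$ of $X$ is one-to-one. The error $\varepsilon$ is independent of $X$, with mean $0$ and variance $v^2<\infty$.

Put $Y=X-\mathbb EX$. Let $\lambda_1\ge\lambda_2\ge\dots>0$ be the eigenvalues of $\Sigma$, repeated according to multiplicity, with an orthonormal basis of eigenvectors $p_1,p_2,\dots$. Put

$$(2.2)\quad \widehat\Sigma=\frac1n\sum_{i=1}^n(X_i-\bar X)\otimes(X_i-\bar X),\qquad S_n=\frac1n\sum_{i=1}^n\varepsilon_i(X_i-\bar X).$$

The sample cross-covariance $n^{-1}\sum_i\eta_i(X_i-\bar X)$ equals $\widehat\Sigma f+S_n$, and $\mathbb E_X\,S_n\otimes S_n=v^2\widehat\Sigma/n$.

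Fix $L\ge2$. For $\delta>0$, let $\mathcal F_\delta$ be the class of all $g\in C^2[0,\infty)$ with

$$(2.3)\quad |g^{(j)}(x)|\le L(x+\delta)^{-j-1},\qquad x\ge0,\quad j=0,1,2.$$

With $\varphi(x)=xg(x)$, the estimator and its population version are

$$(2.4)\quad \widehat f_g=g(\widehat\Sigma)(\widehat\Sigma f+S_n)=\varphi(\widehat\Sigma)f+g(\widehat\Sigma)S_n,\qquad f_g=\varphi(\Sigma)f.$$

Let $\mathcal I(\rho)=\{(\delta,g):\delta\ge\rho,\ g\in\mathcal F_\delta\}$ and $\mathcal I=\bigcup_{\rho>0}\mathcal I(\rho)$.

**Example 2.1.** The Tikhonov filter $g(x)=1/(x+\delta)$ belongs to $\mathcal F_\delta$. The corresponding pairs with $\delta\ge\rho$ form the *Tikhonov path* $\mathcal T(\rho)\subset\mathcal I(\rho)$, whose points will be indexed by $\delta$ alone.

**Example 2.2.** Gradient flow on the least squares criterion, stopped at time $1/\delta$, has the filter $g(x)=\int_0^{1/\delta}e^{-sx}ds$. It satisfies (2.3) with $L=16$.

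**Example 2.3.** Fix a $C^2$ function $\chi$ that equals $1$ on $[\frac12,1]$ and vanishes outside $[\frac14,2]$. For $r\ge\delta$, $s_j=2^jr$, and $\theta\in[-1,1]^J$, let

$$(2.5)\quad g_\theta(x)=\frac{c_0}{x}\sum_{j=1}^J\theta_j\chi(x/s_j).$$

At most four terms are nonzero at any $x$, and $x+\delta\le3x$ on the support. Hence $g_\theta\in\mathcal F_\delta$ for some $c_0>0$ that depends only on $\chi$. Such filters weight each block of the spectrum separately, as blockwise shrinkage does (Cavalier & Tsybakov (2002)).

### 2.3. The normalized process

Let $Tp_k=t_kp_k$, with $t_k>0$, be a weight operator, possibly unbounded.

**Assumption 2.2.** We have $\mathbb E\|TY\|^2(1+\|Y\|^2)<\infty$.

For $T=I$ this follows from Assumption 2.1. Unbounded weights give convergence in stronger norms. If $X$ is Gaussian or bounded, the assumption is equivalent to $\sum_kt_k^2\lambda_k<\infty$. The process to be studied is

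$$(2.6)\quad Z_n(\delta,g)=\sqrt n\,T(\Sigma+\delta)(\widehat f_g-f_g),\qquad(\delta,g)\in\mathcal I.$$

The bounds of Section 3 show in particular that its values lie in $\mathbb H$.

Put $D_n=\sqrt n\,T(\widehat\Sigma-\Sigma)$. Up to terms of order $\mathcal O_p(n^{-1/2})$, the pair $(\sqrt nTS_n,D_n)$ is the normalized sum of the independent, square integrable variables $(\varepsilon_iTY_i,\ TY_i\otimes Y_i-T\Sigma)$. By the central limit theorem in Hilbert spaces,

$$(2.7)\quad (\sqrt n\,TS_n,\,D_n)\xrightarrow{d}(T\mathcal G_0,\,T\mathcal G_\Sigma)\quad\text{in }\mathbb H\times\mathcal L_{HS}.$$

Here $\mathcal G_0$ and $\mathcal G_\Sigma$ are centered Gaussian, $\mathcal G_0$ has covariance $v^2\Sigma$, and $\mathcal G_\Sigma$ has the covariance of $Y\otimes Y$. They are independent, because the cross-covariance vanishes. The case $T=I$ gives $\|\widehat\Sigma-\Sigma\|=\mathcal O_p(n^{-1/2})$.

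## 3. Some operator theory

If $\Sigma p=\lambda p$, then $(\widehat\Sigma-\lambda)p=(\widehat\Sigma-\Sigma)p$. Together with $g(\widehat\Sigma)-g(\lambda)=(\widehat\Sigma-\lambda)g[\lambda,\widehat\Sigma]$, this proves (1.1). For $(\delta,g)\in\mathcal I$ introduce

$$(3.1)\quad \kappa(x,y)=(x+\delta)g[x,y],\qquad \psi(x,y)=(x+\delta)\varphi[x,y]=(x+\delta)g(x)+y\kappa(x,y).$$

With $x_t=x+t(y-x)$ we have $g[x,y]=\int_0^1g'(x_t)dt$ and $\partial_yg[x,y]=\int_0^1tg''(x_t)dt$. Moreover,

$$\int_0^1\frac{dt}{(x_t+\delta)^2}=\frac1{(x+\delta)(y+\delta)},\qquad\int_0^1\frac{t\,dt}{(x_t+\delta)^3}=\frac1{2(x+\delta)(y+\delta)^2}.$$

Condition (2.3) therefore gives, for all $x,y\ge0$,

$$(3.2)\quad |\kappa|\le\frac L{y+\delta},\qquad|\partial_y\kappa|\le\frac L{2(y+\delta)^2},\qquad|\psi|\le2L,\qquad|\partial_y\psi|\le\frac{2L}{y+\delta}.$$

For $u\in\mathbb H$ and $D\in\mathcal L_{HS}$, define a function on $\mathcal I$ by

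$$(3.3)\quad \Lambda(u,D)(\delta,g)=\sum_k\big\{(\lambda_k+\delta)g(\lambda_k)\langle p_k,u\rangle+\langle p_k,D\psi(\lambda_k,\Sigma)f\rangle\big\}p_k.$$

Since $\sum_k\|D^*p_k\|^2=\|D\|_{HS}^2$, the norm of (3.3) is at most $L\|u\|+2L\|f\|\|D\|_{HS}$. Thus $\Lambda$ is a bounded linear map into the space $\ell^\infty(\mathcal I;\mathbb H)$ of bounded $\mathbb H$-valued functions with the supremum norm. Write $\Lambda_n=\Lambda(\sqrt nTS_n,D_n)$.

Applying (1.1) to $g$ and to $\varphi$ in (2.4), we obtain the exact decomposition

$$(3.4)\quad Z_n=\Lambda_n+U_n+V_n,$$

where $U_n=\sqrt n\,T(\Sigma+\delta)\{g(\widehat\Sigma)-g(\Sigma)\}S_n$ and $V_n$ have the coordinates

$$(3.5)\quad \langle p_k,U_n\rangle=\langle p_k,D_n\kappa(\lambda_k,\widehat\Sigma)S_n\rangle,\qquad\langle p_k,V_n\rangle=\langle p_k,D_n\{\psi(\lambda_k,\widehat\Sigma)-\psi(\lambda_k,\Sigma)\}f\rangle.$$

Consider $V_n$ first. Let $\mathcal C$ be the class of $C^1$ functions $h$ on $[0,\infty)$ with $|h(y)|\le1$ and $y|h'(y)|\le1$. By (3.2),

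$$\sup_{\mathcal I}\|V_n\|\le2L\|D_n\|_{HS}\,\sup_{h\in\mathcal C}\|\{h(\widehat\Sigma)-h(\Sigma)\}f\|.$$

Distinguishing $y\ge\lambda_j/2$ from $y<\lambda_j/2$, we see that $|h(y)-h(\lambda_j)|\le4|y-\lambda_j|/\lambda_j$. Hence

$$\|\{h(\widehat\Sigma)-h(\Sigma)\}p_j\|\le4\|\widehat\Sigma-\Sigma\|/\lambda_j.$$

The supremum over $\mathcal C$ thus tends to $0$ in probability when $f$ is a finite combination of the $p_j$. As $\|h(\widehat\Sigma)-h(\Sigma)\|\le2$, it does so for every $f\in\mathbb H$.

Next consider $U_n$. Let $\widehat E_s=1_{[0,s]}(\widehat\Sigma)$. Since $\kappa(x,y)\to0$ as $y\to\infty$, we have

$$\kappa(x,\widehat\Sigma)=-\int_0^\infty\partial_s\kappa(x,s)\,\widehat E_s\,ds.$$

The bound on $\partial_s\kappa$ in (3.2) depends neither on $x$ nor on $g$, and it decreases in $\delta$. Therefore

$$(3.6)\quad \sup_{\mathcal I(\rho)}|\langle p_k,U_n\rangle|\le\frac L2\int_0^\infty\frac{|\langle p_k,D_n\widehat E_sS_n\rangle|}{(s+\rho)^2}\,ds.$$

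Now apply Minkowski's inequality to the sum over $k$, and note that

$$\mathbb E_X\|D_n\widehat E_sS_n\|^2=\frac{v^2}n\|D_n\widehat E_s\widehat\Sigma^{1/2}\|_{HS}^2\le\frac{v^2s}n\|D_n\widehat E_s\|^2_{HS}.$$

The substitution $s=\rho u$ completes the proof of the following result.

**Theorem 3.1.** Under Assumptions 2.1 and 2.2, $\sup_{\mathcal I}\|V_n\|\to0$ in probability, and for every $\rho>0$

$$(3.7)\quad \mathbb E_X\sup_{\mathcal I(\rho)}\|U_n\|\le\frac{Lv}{2\sqrt{n\rho}}\int_0^\infty\frac{\sqrt u}{(1+u)^2}\,\|D_n\widehat E_{\rho u}\|_{HS}\,du.$$

A lower bound on $\delta$ is thus needed only for $U_n$.

## 4. Uniform asymptotics for the regression estimator

### 4.1. The limiting process

Let us first explain why (2.6) contains an operator normalization. Let $v>0$, $\delta_n\to0$ and $a_n>0$, and let $c_n$ be a bounded sequence in $\mathbb H$. Suppose that $W_n=a_n(\widehat f_{\delta_n}-c_n)\xrightarrow{d}W$ in $\mathbb H$. With $b_n=a_n/\sqrt n$, the normal equation reads

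$$(4.1)\quad (\widehat\Sigma+\delta_n)W_n=b_nR_n+e_n,\qquad R_n=\sqrt nS_n+\sqrt n(\widehat\Sigma-\Sigma)(f-c_n),$$

where $e_n$ is nonrandom. The left side converges in distribution to $\Sigma W$.

Pass to a subsequence along which $b_n\to b\in[0,\infty]$ and $f-c_n$ converges weakly to some $u$. Hilbert-Schmidt operators are compact, so (2.7) and the extended continuous mapping theorem give $R_n\xrightarrow{d}R=\mathcal G_0+\mathcal G_\Sigma u$. If $b=0$, then $\Sigma W$ is the limit in distribution of the constants $e_n$, and hence $W$ is constant.

Suppose that $b>0$, and divide (4.1) by $b_n$. By tightness the sequence $e_n/b_n$ has a limit point $e$. Then $R+e$ has the law of $\Sigma W/b$, read as $0$ if $b=\infty$. So $R+e$ lies in the range of $\Sigma$, and $\lambda_k^{-1}\langle R+e,p_k\rangle\to0$ almost surely as $k\to\infty$. This is impossible, because these variables are normal with variances at least $v^2/\lambda_k\to\infty$. We have proved the following.

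**Proposition 4.1.** Let Assumption 2.1 hold with $v>0$. Let $a_n>0$, $\delta_n>0$ and $c_n\in\mathbb H$ be nonrandom, with $\delta_n\to0$ and $\sup_n\|c_n\|<\infty$. Then any limit in distribution of $a_n(\widehat f_{\delta_n}-c_n)$ in $\mathbb H$ is almost surely constant.

With $c_n=f$ this answers, for every $f$, the question raised at (4.10) in Ruymgaart *et al.* (2011).

We return to $Z_n$. The candidate for its limit is the tight, centered Gaussian element $Z=\Lambda(T\mathcal G_0,T\mathcal G_\Sigma)$ of $\ell^\infty(\mathcal I;\mathbb H)$. Explicitly,

$$(4.2)\quad Z(\delta,g)=T(\Sigma+\delta)\{g(\Sigma)\mathcal G_0+(\dot\varphi_\Sigma\mathcal G_\Sigma)f\},\qquad\langle p_k,(\dot\varphi_\Sigma D)p_j\rangle=\varphi[\lambda_k,\lambda_j]\langle p_k,Dp_j\rangle.$$

On the Tikhonov path $\psi(x,y)=\delta/(y+\delta)$, so that

$$(4.3)\quad \Lambda(u,D)(\delta)=u+D(f-f_\delta),\qquad Z(\delta)=T\{\mathcal G_0+\mathcal G_\Sigma(f-f_\delta)\}.$$

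Given index sets $\mathcal J_n\subset\mathcal I(\rho_n)$, we say that *the central limit theorem holds on* $\mathcal J_n$ if

$$(4.4)\quad \sup_F|\mathbb EF(Z_n)-\mathbb EF(Z)|\to0,$$

where $F$ ranges over the real functions on $\ell^\infty(\mathcal J_n;\mathbb H)$ that are bounded by $1$ and $1$-Lipschitz. For a fixed index set this is weak convergence (van der Vaart & Wellner (1996, Section 1.12)). Because $\Lambda$ is Lipschitz, (2.7) implies (4.4) with $\Lambda_n$ in place of $Z_n$. By Theorem 3.1, a sufficient condition for (4.4) is therefore

$$(4.5)\quad \sup_{\mathcal J_n}\|U_n\|\xrightarrow{p}0.$$

Let us verify (4.5) for $\mathcal J_n=\mathcal I(c/n)$. Put $s=n^{-1/2}$ and split the integral in (3.7) at $u=\sqrt n/c$. This gives

$$(4.6)\quad \mathbb E_X\sup_{\mathcal I(c/n)}\|U_n\|\le\frac{Lv}{2\sqrt c}\Big\{\frac\pi2\|D_n\widehat E_s\|_{HS}+\frac{2\sqrt c}{n^{1/4}}\|D_n\|_{HS}\Big\}.$$

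If $\Pi_M$ is the projection onto the span of $p_1,\dots,p_M$, then

$$\|D_n\widehat E_s\|_{HS}\le\|D_n(I-\Pi_M)\|_{HS}+\|D_n\|_{HS}\|\Pi_M\widehat E_s\|.$$

For fixed $M$ the last term tends to $0$ in probability, since $\|\widehat E_sp_j\|\le\|\widehat\Sigma-\Sigma\|/(\lambda_j-s)$ when $s<\lambda_j$. The first term converges in distribution to $\|T\mathcal G_\Sigma(I-\Pi_M)\|_{HS}$, which tends to $0$ as $M\to\infty$. So the right side of (4.6) tends to $0$ in probability, and we arrive at the first main result.

**Theorem 4.1.** Let Assumption 2.1 hold, and let $T=I$ or any other weight satisfying Assumption 2.2. Then, for every $f\in\mathbb H$ and every $c>0$,

$$(4.7)\quad \sup_{\delta\ge c/n}\ \sup_{g\in\mathcal F_\delta}\big\|\sqrt n\,T(\Sigma+\delta)(\widehat f_g-f_g)-\Lambda_n(\delta,g)\big\|\xrightarrow{p}0,$$

and the central limit theorem holds on $\mathcal I(c/n)$, with the Gaussian limit (4.2).

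**Remark 4.1.** Take $T=I$, evaluate at one fixed point $\delta$ of the Tikhonov path, and apply the bounded operator $(\Sigma+\delta)^{-1}$. The result is Theorem 4.1 of Ruymgaart *et al.* (2011). Our filters need not be analytic or monotone. Filters with jumps, such as spectral cutoff, are not covered.

### 4.2. Data-driven regularization

Since (4.7) is uniform, it may be evaluated at any random point $(\widehat\delta,\widehat g)$ that lies in $\mathcal I(c/n)$ with probability tending to $1$. On the Tikhonov path the limit can be read off from (4.3), because $\delta\mapsto f_\delta$ is continuous on $[0,\infty)$ if we set $f_0=f$.

For a general filter take $T=I$, and suppose that $\widehat\delta\xrightarrow{p}0$ and

$$(4.8)\quad \sup_{x\ge0}\,x\,|1-x\widehat g(x)|\le L\widehat\delta,$$

as is the case in Examples 2.1 and 2.2. Then $\widehat\varphi(x)=x\widehat g(x)$ tends to $1$ in probability, locally uniformly on $(0,\infty)$. Since $|\widehat\varphi''(x)|\le3L/x^2$, also $\widehat\varphi'\to0$ in this sense. Hence $(\lambda_k+\widehat\delta)\widehat g(\lambda_k)\to1$ and $\psi(\lambda_k,\lambda_j)\to0$ for all $j,k$.

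By dominated convergence, $\Lambda(u,D)(\widehat\delta,\widehat g)\to u$ and $\Sigma(\Sigma+\widehat\delta)^{-1}u\to u$ in probability. These linear maps are uniformly bounded, so the convergence is uniform on compact sets and applies to the tight sequence in (2.7). Finally, (4.8) gives $\|\Sigma(f_{\widehat g}-f)\|\le L\widehat\delta\|f\|$. This yields the following.

**Corollary 4.1.** Let Assumption 2.1 hold, and let $\widehat\delta>0$ be any statistic with $\mathbb P\{\widehat\delta\ge c/n\}\to1$ for some $c>0$.

(a) If $\widehat\delta\xrightarrow{p}\delta_0\in[0,\infty)$, then $\sqrt n(\Sigma+\widehat\delta)(\widehat f_{\widehat\delta}-f_{\widehat\delta})\xrightarrow{d}\mathcal G_0+\mathcal G_\Sigma(f-f_{\delta_0})$ in $\mathbb H$.

(b) If $\sqrt n\,\widehat\delta\xrightarrow{p}0$, and the data-dependent filter $\widehat g\in\mathcal F_{\widehat\delta}$ satisfies (4.8), then $\sqrt n\,\Sigma(\widehat f_{\widehat g}-f)\xrightarrow{d}\mathcal G_0$ in $\mathbb H$.

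The selection may use the responses, and no sample splitting is needed.

## 5. The exact range of regularization for Gaussian regressors

In this section $X$ is Gaussian, $v>0$, $\sum_kt_k^2\lambda_k<\infty$, and $\rho=\rho_n$ is a positive sequence tending to $0$. Let $r$ and $d_j$ be as in (1.2), and put $s_j=2^jr$. Note that $\rho\le r\to0$ and $\sum_jd_j=\sum_k\min(1,\lambda_k^2/r^2)$. We shall show that

$$(5.1)\quad \sum_{j\ge0}d_j=o(n)$$

characterizes the central limit theorem on $\mathcal T(\rho_n)$, and that the stronger condition

$$(5.2)\quad \sum_{j\ge0}\sqrt{d_j}=o(\sqrt n)$$

characterizes it on $\mathcal I(\rho_n)$. Inequalities are asserted for $n$ sufficiently large. Constants $C$ do not depend on $n$, $k$, $j$, $s$ or $K$.

### 5.1. A reduction

Put $m=n-1$, and let $O$ be an $m\times n$ matrix whose rows are orthonormal and orthogonal to $(1,\dots,1)$. The vectors $z_k=\lambda_k^{-1/2}O(\langle X_i,p_k\rangle)_{i\le n}$ are independent and standard normal in $\mathbb R^m$. Define $B:\mathbb R^m\to\mathbb H$ by $B^*p_k=(\lambda_k/n)^{1/2}z_k$, and let $e=O(\varepsilon_i)_{i\le n}$. Then

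$$\widehat\Sigma=BB^*,\qquad\sqrt nS_n=Be,\qquad\Gamma:=B^*B=\frac1n\sum_k\lambda_kz_kz_k^\top.$$

By rotational invariance, the law of $(BB^*,Bw)$ depends on $w\in\mathbb R^m$ only through its length $|w|$. So $e$ may be replaced with $(|e|/|\zeta|)\zeta$, where $\zeta$ is an independent standard normal vector. Now $U_n$ is linear in $e$, and $|e|/|\zeta|\xrightarrow{p}v>0$. In deciding whether $U_n$, or one of its coordinates, tends to $0$ uniformly, we therefore may and do take $e=\zeta$.

Write $\langle p_k,U_n\rangle=t_ku_k$, so that

$$(5.3)\quad u_k(\delta,g)=(\lambda_k+\delta)\langle p_k,\{g(\widehat\Sigma)-g(\lambda_k)\}B\zeta\rangle.$$

Let $\sigma_k$ be the probability measure with $\int\phi\,d\sigma_k=\langle p_k,\phi(\widehat\Sigma)p_k\rangle$. Given the regressors, $\langle p_k,\phi(\widehat\Sigma)B\zeta\rangle$ is centered normal with variance $\int x\phi^2(x)\,d\sigma_k(x)$.

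Finally, let $\Gamma_k=\Gamma-\lambda_kz_kz_k^\top/n$ have the eigenvalues $\nu_{k,1}\ge\dots\ge\nu_{k,m}$. The coordinates $w_{k,1},\dots,w_{k,m}$ of $z_k$ in a corresponding eigenbasis are independent $N(0,1)$ variables, and they are independent of $\Gamma_k$.

### 5.2. The sample spectrum

We need two standard facts.

(i) For $h\le m$, the singular values of an $m\times h$ standard normal matrix lie in $[\sqrt m-\sqrt h-t,\sqrt m+\sqrt h+t]$ with probability at least $1-2e^{-t^2/2}$ (Vershynin (2012, Corollary 5.35)).

(ii) For summable $a_k\ge0$ and independent standard normal $N_k$, we have $|\sum_ka_k(N_k^2-1)|\le2\|a\|_2\sqrt t+2\|a\|_\infty t$ with probability at least $1-2e^{-t}$ (Laurent & Massart (2000, Lemma 1)).

Apply (ii) with $t=4m$ on a $\frac14$-net of the unit sphere with at most $9^m$ points. With probability at least $1-2e^{-m}$ this gives

$$\Big\|\sum_ka_k(z_kz_k^\top-I)\Big\|\le8\sqrt m\,\|a\|_2+16m\|a\|_\infty.$$

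Assume (5.1), so that $\bar d=n^{-1}\sum_jd_j\to0$. Let $h=\#\{k:\lambda_k>\bar d^{1/4}r\}$. Then $h\to\infty$, $h\le n\bar d^{1/2}$, and $\sum_{k>h}\lambda_k^2\le n\bar dr^2$. The Cauchy-Schwarz inequality gives $n^{-1}\sum_{h<k\le n}\lambda_k\le\bar d^{1/2}r$, whence $\rho+n^{-1}\sum_{k>h}\lambda_k=(1+o(1))r$. Consequently there are numbers $\tau=\tau_n\to0$ and events $\Omega_n$, determined by the regressors and with $\mathbb P(\Omega_n)\to1$, on which

$$(5.4)\quad\begin{cases}\text{the squared singular values of }n^{-1/2}(z_1,\dots,z_h)\text{ lie in }[1-\tau,1+\tau],\\[2pt] \big\|\rho I+n^{-1}\sum_{k>h}\lambda_kz_kz_k^\top-rI\big\|\le\tau r,\\[2pt] \sum_{l\ge h}w_{k,l}^2\ge(1-\tau)n\quad\text{for all }k\le h.\end{cases}$$

The last line follows from (ii) with $t=\sqrt n$ and a union bound.

On $\Omega_n$ we have $\Gamma+\rho\ge(1-\tau)r$. For $k\le h$, Weyl's inequalities also give

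$$(5.5)\quad \nu_{k,l}+\rho\ge(1-\tau)r\ \ (l\ge1),\qquad\nu_{k,l}+\rho\le(1+\tau)r\ \ (l\ge h),\qquad|z_k|^2\le(1+\tau)n.$$

For arbitrary $k$, let $\lambda^{(k)}_1\ge\lambda^{(k)}_2\ge\dots$ be the sequence of eigenvalues with $\lambda_k$ deleted. On $\Omega_n$, the terms of $\Gamma_k$ with index at most $h$ form a matrix whose nonzero eigenvalues are within a factor $1\pm\tau$ of the corresponding $\lambda_l^{(k)}$. The remaining terms form a matrix between $0$ and $(1+\tau)rI$. Hence, on $\Omega_n$ and for all $k$,

$$(5.6)\quad \tfrac12\lambda_l^{(k)}\le\nu_{k,l}\le4\lambda_l^{(k)}\ \text{ if }\lambda_l^{(k)}>r,\qquad\nu_{k,l}\le4r\ \text{ otherwise}.$$

### 5.3. The Tikhonov path

By (5.3), the conditional variance of $u_k(\rho)$ equals

$$(5.7)\quad q_k=\int\frac{x(x-\lambda_k)^2}{(x+\rho)^2}\,d\sigma_k(x)=\frac{\lambda_k}n\big|(\lambda_k+\rho)(\Gamma+\rho)^{-1}z_k-z_k\big|^2.$$

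With $y_k=r(\Gamma_k+\rho)^{-1}z_k$, the Sherman-Morrison formula gives

$$(5.8)\quad (\lambda_k+\rho)(\Gamma+\rho)^{-1}z_k=\frac{\lambda_k+\rho}{r+\lambda_kz_k^\top y_k/n}\,y_k.$$

*Sufficiency of (5.1).* Let $k\le h$. On $\Omega_n$, relations (5.4) and (5.5) imply $|y_k-z_k|^2\le C\tau n$, and thus $z_k^\top y_k/n=1+\mathcal O(\sqrt\tau)$. By (5.8),

$$q_k\le C\lambda_k\{\tau+r^2/(\lambda_k+r)^2\}.$$

If $k>h$, then $(\lambda_k+\rho)\|(\Gamma+\rho)^{-1}\|\le4$ on $\Omega_n$, so $q_k\le9\lambda_k|z_k|^2/n$. Therefore

$$(5.9)\quad \mathbb E\,1_{\Omega_n}q_k\le C\lambda_k\ \text{ for all }k,\qquad q_k\xrightarrow{p}0\ \text{ for each fixed }k.$$

As $\sum_kt_k^2\lambda_k<\infty$, it follows that $\sum_kt_k^2q_k\xrightarrow{p}0$.

In an eigenbasis of $\Gamma$, the variable $u_k(\rho)$ is conditionally a sum of independent centered normal terms. For $\delta\ge\rho$, we obtain $u_k(\delta)$ by multiplying the term with eigenvalue $x$ by $(x+\rho)/(x+\delta)$. This factor lies in $[0,1]$ and is nondecreasing in $x$. Summation by parts and Doob's inequality give $\mathbb E_X\sup_{\delta\ge\rho}u_k^2(\delta)\le4q_k$. This proves (4.5) on $\mathcal T(\rho_n)$.

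*Necessity of (5.1).* Suppose that the central limit theorem holds on $\mathcal T(\rho_n)$, and put $\rho'=\max(\rho,1/n)$. By (4.3), both $Z(\rho)-Z(\rho')$ and $\Lambda_n(\rho)-\Lambda_n(\rho')$ tend to $0$ in probability. By (4.4), so does $Z_n(\rho)-Z_n(\rho')$. Theorem 4.1, applied at $\rho'$, and Theorem 3.1 now show that $U_n(\rho)\xrightarrow{p}0$. Hence $q_1\xrightarrow{p}0$. By (5.7) and (5.8) there is a random $b>0$ such that

$$\sum_{l=1}^m\Big(\frac b{\nu_{1,l}+\rho}-1\Big)^2w_{1,l}^2=o_p(n).$$

For fixed $a\in(0,1)$, the indices with $|\nu_{1,l}+\rho-b|>ab$ form an initial and a final segment of $\{1,\dots,m\}$. By the law of large numbers for the $w_{1,l}^2$, both segments have length $o_p(n)$.

Fix $\gamma\in(0,\frac14)$ and put $\ell=\lfloor\gamma n\rfloor$. Call the $\lceil\ell/2\rceil$-th largest eigenvalue of an $\ell\times\ell$ symmetric matrix its median. By Cauchy's interlacing theorem, every compression of $\Gamma_1+\rho$ to an $\ell$-dimensional subspace has median $b(1+o_p(1))$.

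Write $\Gamma_1=A+A'$, where $A=n^{-1}\sum_{k=2}^{\ell+1}\lambda_kz_kz_k^\top$. Let $E_1$ be the range of $A$, and let $E_2\perp E_1$ be an $\ell$-dimensional subspace chosen as a function of $A$. Let $M_i$ be the median of the compression of $A'+\rho$ to $E_i$. The matrix $A'$ is rotationally invariant in law and independent of $A$. So $(M_1,M_2)$ is exchangeable, and $\mathbb P\{M_2\le M_1\}\ge\frac12$. Bounding the median by twice the average eigenvalue, we also have

$$\mathbb EM_2\le2\Big(\rho+\frac1n\sum_{k>\ell+1}\lambda_k\Big)\le2(r+\lambda_{\ell+1}).$$

On $E_2$ the matrix $A$ vanishes, so $M_2=b(1+o_p(1))$. On $E_1$ we have $A\ge\lambda_{\ell+1}/8$ with probability tending to $1$, by (i). Hence $M_1+\lambda_{\ell+1}/8\le b(1+o_p(1))$, and

$$\lambda_{\ell+1}/8\le M_2-M_1+o_p(r+\lambda_{\ell+1}).$$

Since $M_2\le M_1$ with probability at least $\frac12$, this forces $\lambda_{\ell+1}=o(r)$. Using $\sum_{k>n}\lambda_k\le nr$, we conclude that

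$$\sum_jd_j\le\ell+n\frac{\lambda_{\ell+1}^2}{r^2}+\frac{\lambda_{\ell+1}}{r^2}\sum_{k>n}\lambda_k\le\gamma n+o(n).$$

As $\gamma$ may be arbitrarily small, (5.1) follows.

### 5.4. The full class of filters

A general filter treats the dyadic scales of the spectrum separately, so we need a bound on $\sigma_k$ at each scale. For $s>0$ let

$$\beta_k(s)=\frac1n\sum_l\frac{s^2\,w_{k,l}^2}{\nu_{k,l}^2+s^2},\qquad\omega_k(s)=\frac1n\sum_l\frac{s\,\nu_{k,l}\,w_{k,l}^2}{\nu_{k,l}^2+s^2}.$$

The identity $(BB^*-is)^{-1}=-(is)^{-1}\{I-B(\Gamma-is)^{-1}B^*\}$ and the Sherman-Morrison formula give

$$(5.10)\quad G:=\int\frac{d\sigma_k(x)}{x-is}=\frac1{y-i\lambda_k\omega_k(s)},\qquad y=\lambda_k\beta_k(s)-is.$$

In particular $|yG|\le1$. Write $x-\lambda_k\beta_k(s)=(x-is)-y$, square, divide by $x-is$, integrate, and take imaginary parts. The result is

$$\int\frac{s\{x-\lambda_k\beta_k(s)\}^2}{x^2+s^2}\,d\sigma_k(x)=\operatorname{Im}(y^2G-y)=\operatorname{Im}\{i\lambda_k\omega_k(s)\,yG\}\le\lambda_k\omega_k(s).$$

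For all $k$ and $s$ we therefore have

$$(5.11)\quad \int_{[0,s]}\{x-\lambda_k\beta_k(s)\}^2\,d\sigma_k(x)\le2s\lambda_k\omega_k(s).$$

Note that always $0\le\beta_k(s)\le|z_k|^2/n$. On $\Omega_n$, (5.4) and (5.5) give $\beta_k(s)\ge\frac13$ for $k\le h$ and $s\ge r$.

*Sufficiency of (5.2).* Condition (5.2) implies (5.1), so $\Omega_n$ and (5.9) are available. For each $k$, the event (5.6) contains $\Omega_n$ and depends on $\Gamma_k$ only. Hence

$$\mathbb E\,1_{\Omega_n}\omega_k(s)\le\frac{4r}s+\frac4n\sum_{j\ge1}d_j\min\Big(\frac{s_j}s,\frac s{s_j}\Big).$$

By Minkowski's inequality, for all $k$ and $K\ge1$,

$$(5.12)\quad \Big\{\mathbb E\Big(1_{\Omega_n}\int_{Kr}^\infty\sqrt{\omega_k(s)}\,\frac{ds}s\Big)^2\Big\}^{1/2}\le\frac4{\sqrt K}+\frac8{\sqrt n}\sum_{j\ge1}\sqrt{d_j}.$$

Put $F_k(s)=\int_{[0,s]}x(x-\lambda_k)^2d\sigma_k(x)$. The conditional variance of $\langle p_k,D_n\widehat E_sS_n\rangle$ is $t_k^2F_k(s)$, so (3.6) yields

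$$(5.13)\quad \Big(\mathbb E_X\sup_{\mathcal I(\rho)}u_k^2\Big)^{1/2}\le\frac L2Q_k,\qquad Q_k=\int_0^\infty\frac{\sqrt{F_k(s)}}{(s+\rho)^2}\,ds.$$

On $\Omega_n$ we bound $F_k$ in three ranges.

1. We always have $F_k(s)\le(s+\rho)^2q_k$. Moreover $F_k(s)=0$ if $s+\rho<r/2$, since the nonzero eigenvalues of $\widehat\Sigma$ are eigenvalues of $\Gamma$. The range $s\le Kr$ thus contributes at most $\sqrt{q_k}\log(2K+2)$ to $Q_k$.

2. If $r\le s\le\lambda_k/6$, then $k\le h$, and $(x-\lambda_k)^2\le36\{x-\lambda_k\beta_k(s)\}^2$ for $0\le x\le s$. By (5.11), $F_k(s)\le72s^2\lambda_k\omega_k(s)$.

3. For $s\ge\lambda_k/6$ we use (5.11) and $\int x\,d\sigma_k=\lambda_k|z_k|^2/n$ to get $F_k(s)\le4s^2\lambda_k\omega_k(s)+2\lambda_k^3(1+|z_k|^2/n)^3$.

With $K=1$ these bounds give, on $\Omega_n$,

$$Q_k\le C\Big\{\sqrt{q_k}+\sqrt{\lambda_k}\int_r^\infty\sqrt{\omega_k(s)}\,\frac{ds}s+\sqrt{\lambda_k}\,(1+|z_k|^2/n)^{3/2}\Big\}.$$

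By (5.9) and (5.12), $\mathbb E\,1_{\Omega_n}Q_k^2\le C\lambda_k$ for all $k$.

For fixed $k$, use the bound $F_k(s)\le s\|\widehat\Sigma-\Sigma\|^2$ in the third range instead. On $\Omega_n$ this gives

$$Q_k\le\sqrt{q_k}\log(2K+2)+C\sqrt{\lambda_k}\int_{Kr}^\infty\sqrt{\omega_k(s)}\,\frac{ds}s+\frac{C\|\widehat\Sigma-\Sigma\|}{\sqrt{\lambda_k}}.$$

Letting first $n\to\infty$ and then $K\to\infty$, we obtain $Q_k\xrightarrow{p}0$. Hence $\sum_kt_k^2Q_k^2\xrightarrow{p}0$, and (5.13) proves (4.5) on $\mathcal I(\rho_n)$.

*Necessity of (5.2).* Suppose that the central limit theorem holds on $\mathcal I(\rho_n)$. It then holds on $\mathcal T(\rho_n)$, so (5.1) is true and $\Omega_n$ is available. Let $J$ be the largest integer with $2^Jr\le n^{-1/2}$. Since $d_j\le2\operatorname{tr}\Sigma/s_j$ for $j\ge1$, the indices $j>\max(J,0)$ contribute $\mathcal O(n^{1/4})$ to $\sum_j\sqrt{d_j}$. By (5.1), any fixed number of indices contributes $o(\sqrt n)$. If (5.2) fails, there are thus a number $a>0$ and a subsequence along which, for every fixed integer $K\ge1$, eventually

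$$(5.14)\quad \sum_{j=K}^J\sqrt{d_j}\ge a\sqrt n.$$

We work along this subsequence.

Consider the filters $g_\theta\in\mathcal F_\rho$ of (2.5), with $\theta\in\{-1,1\}^J$. They vanish on $(2n^{-1/2},\infty)$, and so do the associated functions $\psi(\lambda_1,\cdot)$. By (3.3),

$$\max_\theta|\langle p_1,\Lambda(u,D)(\rho,g_\theta)\rangle|\le2L\|D\|_{HS}\,\|1_{[0,2n^{-1/2}]}(\Sigma)f\|,$$

and the last factor tends to $0$. The first coordinates of $Z$ and $\Lambda_n$ therefore tend to $0$ in probability, uniformly in $\theta$. The same is true for $Z_n$ by (4.4), and then for $U_n$ by Theorem 3.1.

By (5.3),

$$\max_\theta|u_1(\rho,g_\theta)|=c_0(\lambda_1+\rho)\sum_{j=1}^J|N_j|,$$

where $N_j$ is conditionally centered normal with variance

$$\int x^{-1}\chi^2(x/s_j)\,d\sigma_1(x)\ge\pi_j:=\sigma_1((s_{j-1},s_j])/s_j.$$

The conditional second moment of $\sum_j|N_j|$ is at most twice the square of its conditional mean. By the Paley-Zygmund inequality, the sum is at least half its conditional mean with conditional probability at least $\frac18$. Consequently

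$$(5.15)\quad \sum_{j=1}^J\sqrt{\pi_j}\xrightarrow{p}0.$$

On $\Omega_n$ we have $\beta_1\le2$ and $\omega_1\le1$. For $s\le1$, the imaginary part of (5.10) then gives $\omega_1(s)\le C\int s(x^2+s^2)^{-1}d\sigma_1(x)$. Take $s=s_j$ with $1\le j\le J$, and split the integral at $r,s_1,\dots,s_J$:

$$\omega_1(s_j)\le C\Big\{\frac{\sigma_1([0,r])}{s_j}+\sum_{i=1}^J2^{-|i-j|}\pi_i+s_j\int_{(s_J,\infty)}x^{-2}d\sigma_1(x)\Big\}.$$

Here $\sigma_1([0,r])\le Cr$, by (5.11) with $s=r$. The last integral is $\mathcal O_p(1)$, because $s_J>n^{-1/2}/2$ and $\sigma_1([0,\lambda_1/2])\le4\|\widehat\Sigma-\Sigma\|^2/\lambda_1^2$. Take square roots and sum over $j$. As $\sum_{j\le J}\sqrt{s_j}=\mathcal O(n^{-1/4})$, relation (5.15) yields

$$(5.16)\quad \sum_{j=K}^J\sqrt{\omega_1(s_j)}\le C2^{-K/2}+o_p(1).$$

For a lower bound, let $R_j^2$ be the sum of the $w_{1,l}^2$ over the $d_j$ indices $l$ with $s_{j-1}<\lambda_{l+1}\le s_j$. For these indices (5.6) gives $s_j/4\le\nu_{1,l}\le4s_j$, so $\omega_1(s_j)\ge\frac4{17}R_j^2/n$ on $\Omega_n$. The $R_j$ are independent chi variables, with $\mathbb ER_j\ge(2d_j/\pi)^{1/2}$ and $\operatorname{Var}R_j\le\min(1,d_j)\le\sqrt{d_j}$. By (5.14) and Chebyshev's inequality, $\sum_{j=K}^JR_j\ge a\sqrt n/2$ with probability tending to $1$. The left side of (5.16) is then at least $a/5$. For large $K$ this is a contradiction, so (5.2) must hold.

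### 5.5. The characterization and its consequences

Sections 5.3 and 5.4 together prove the second main result.

**Theorem 5.1.** Let Assumption 2.1 hold with $X$ Gaussian and $v>0$. Let $f\in\mathbb H$, let $\sum_kt_k^2\lambda_k<\infty$, and let $\rho_n>0$ tend to $0$. Define $d_j$ by (1.2).

(a) The central limit theorem (4.4) holds on the Tikhonov path $\mathcal T(\rho_n)$ if and only if $\sum_{j\ge0}d_j=o(n)$.

(b) It holds on the full class $\mathcal I(\rho_n)$ if and only if $\sum_{j\ge0}\sqrt{d_j}=o(\sqrt n)$.

In each case the condition is also equivalent to $\sup\|Z_n-\Lambda_n\|\xrightarrow{p}0$ over the index set concerned.

**Example 5.1.** If $\lambda_k\asymp k^{-b}$ with $b>1$, then $r\asymp\rho_n+n^{-b}$ and $\sum_jd_j\asymp(\sum_j\sqrt{d_j})^2\asymp r^{-1/b}$. Both conditions are equivalent to $n^b\rho_n\to\infty$. For Brownian motion on $[0,1]$ this reads $n^2\rho_n\to\infty$.

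**Example 5.2.** If $\lambda_k\asymp e^{-k}$, the $d_j$ are bounded and both sums are of order $\log(1/r)$. The theorem holds on the Tikhonov path if and only if $\log(1/\rho_n)=o(n)$. It holds on the full class if and only if $\log(1/\rho_n)=o(\sqrt n)$. The two ranges can thus be different.

**Example 5.3.** If $\lambda_k\asymp1/\{k\log^2(k+1)\}$, then $r$ is at least of order $1/(n\log n)$, and $\sum_j\sqrt{d_j}=\mathcal O(\sqrt{n/\log n})$. Both conditions hold however fast $\rho_n$ tends to $0$.

Let us finally return to the lower limit in Theorem 4.1, and suppose that $\liminf n\rho_n=0$. Choose $0=n_0<n_1<n_2<\dots$ with $n_{i+1}\rho_{n_{i+1}}\le\rho_{n_i}/2$ for $i\ge1$, and let $\lambda_k=\rho_{n_i}$ for $n_{i-1}<k\le n_i$. This sequence is nonincreasing, and $\sum_{k>n_i}\lambda_k\le\rho_{n_i}$. It is therefore the eigenvalue sequence of a Gaussian regressor. At $n=n_i$ we have $r\le2\rho_n\le2\lambda_n$, so $\sum_jd_j\ge n/4$ and (5.1) fails. Together with Theorem 4.1 this gives the following.

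**Corollary 5.1.** Let $T=I$, and let $\rho_n>0$ tend to $0$. The central limit theorem holds on $\mathcal T(\rho_n)$ for every model satisfying Assumption 2.1 if and only if $\liminf n\rho_n>0$. The same is true for $\mathcal I(\rho_n)$.
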